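# Support Sets and Decidable Equivalence of Non-Ground HEX-Programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** HEX-programs let answer set programs query external sources. Their strong equivalence has been characterized in the ground case, but programs are written with variables, and an extension may bring in any number of new constants. We ask for which sources strong equivalence then remains decidable. We answer this for safe, function-free programs without value invention, over any fixed finite set of sources defined by *check programs*. Such sources include Datalog queries, instance queries to $\mathcal{ALC}$ ontologies, and unsatisfiability of constraint problems over a fixed finite template. If external atoms occur only positively, strong equivalence is decidable iff every source has a finite complete family of non-ground support sets. If they may also be default-negated, it is decidable iff every source has finite *sensitivity*, that is, the number of constants of an input whose deletion destroys an output not containing them is bounded. The decidable cases are coNEXPTIME-complete and the others are $\Pi^0_1$-complete. We classify persistent inconsistency under unrestricted extensions as well, and show that finite sensitivity is decidable for sources given by finite families of support sets. The parity source shows that the criteria do not extend to arbitrary sources.

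**Keywords:** Answer Set Programming, HEX-Programs, Support Sets, Strong Equivalence, Decidability

## 1 Introduction

A HEX-program passes the extensions of some of its predicates to external sources and uses their answers in rule bodies. Redl (2018) showed how to compile these calls away by means of *support sets*, which are conjunctions of input literals that make an external atom true. He also characterized strong equivalence and persistent inconsistency of ground HEX-programs. At the ground level, the number of support sets affects the cost of the compilation but plays no role in these characterizations. The non-ground case was left for future work.

For ordinary function-free programs with variables, strong equivalence is decidable and coNEXPTIME-complete (Lin 2002; Eiter et al. 2005). This cannot survive arbitrary computable sources. An application, however, comes with a few fixed sources, such as an ontology or a graph algorithm. We therefore ask **which sources keep strong equivalence decidable**.

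We consider sources defined by *check programs*, which report that a guess-and-check problem over the input has no solution. For these sources, and safe programs without value invention, **finite families of support sets are exactly what decidability requires when external atoms occur positively**. Every single such source without a finite family makes the problem undecidable, whatever the reason for the lack of one.

Under default negation more is needed. A query to the one-axiom DL-Lite ontology $\exists r\sqsubseteq c$ has a single support set with a single atom, and it already causes undecidability. We show that **the exact criterion under negation is finite sensitivity**, which measures how the output reacts when one constant is deleted from the input.

The **main contributions** are

1. **a classification of all finite sets of sources defined by check programs**, for strong equivalence and for persistent inconsistency,
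2. **a decision procedure for finite sensitivity** of sources given by finite families of support sets, and
3. **a decidability result for the parity source**, which has neither a check program nor a finite family.

Section 2 fixes the setting, and the remainder is organized as follows.

- Section 3 introduces width and sensitivity and relates width to support sets.
- Section 4 presents the classification and the encoding behind it.
- Section 5 shows how to recognize finite sensitivity.
- Section 6 treats parity.
- Section 7 discusses earlier work and open cases.
- All proofs are given in Appendix A.

## 2 Preliminaries

We use a countably infinite set $\mathcal C$ of constants, infinitely many predicates of each arity, and no function symbols. A tuple is also regarded as the set of its entries. An *assignment* $Y$ is a finite set of ground ordinary atoms, and $\mathit{con}(Y)$ is the set of its constants. For $Z\subseteq\mathcal C$, the assignment $Y-Z$ consists of the atoms of $Y$ that contain no constant from $Z$. We write $Y-z$ for $Y-\{z\}$.

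**HEX-Programs.** A rule $r$ has the form

$$a_1\vee\dots\vee a_h\leftarrow b_1,\dots,b_m,\mathit{not}\ b_{m+1},\dots,\mathit{not}\ b_n,$$

with head $H(r)$ and body $B(r)$. The $a_i$ are ordinary atoms. Each $b_j$ is an ordinary atom, an equality of terms, or an external atom $\&g[\mathbf q](\mathbf t)$ with predicates $\mathbf q$ and terms $\mathbf t$. Constant input parameters are included in $\mathbf t$.

A rule is *safe* if each of its variables occurs in an ordinary atom among $b_1,\dots,b_m$. This excludes value invention. A *program* is a finite set of safe rules and stands for its ground instances over $\mathcal C$. It is *ordinary* if it has no external atoms. Its size $\|P\|$ counts arities in unary.

A *source* $g$ has formal input predicates $p_1,p_2,\dots$ and an output arity $l$. Its oracle determines whether $I\models g(\mathbf c)$ for each $\mathbf c\in\mathcal C^l$ and each *input* $I$, which is an assignment over the input predicates. The input of the call $\&g[\mathbf q]$ under $Y$ is $\{p_i(\mathbf d)\mid q_i(\mathbf d)\in Y\}$. We let $Y\models\&g[\mathbf q](\mathbf c)$ if this input satisfies $g(\mathbf c)$.

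A *model* of $P$ is an assignment that satisfies all ground instances classically. The FLP-reduct $fP^Y$ consists of the instances whose body is true under $Y$. The assignment $Y$ is an *answer set* if it is a subset-minimal model of $fP^Y$.

**Equivalence and Inconsistency.** Programs $P$ and $Q$ are *strongly equivalent* if $P\cup R$ and $Q\cup R$ have the same answer sets for every program $R$. A program $P$ is *persistently inconsistent* if no $P\cup R$ has an answer set. This is Redl's notion with no restriction on the atoms of $R$.

An *SE-model* of $P$ is a pair $(X,Y)$ with $X\subseteq Y$, $Y\models P$ and $X\models fP^Y$. The familiar characterization (Lifschitz et al. 2001; Turner 2003; Redl 2018) holds in our setting.

**Lemma 1.** *Two programs are strongly equivalent iff they have the same SE-models. A program is persistently inconsistent iff it has no model, that is, iff it is strongly equivalent to $P_\bot=\{a\leftarrow;\ \leftarrow a\}$.*

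**Check Programs and Support Sets.** We describe sources by rules in which *parameters* $\mathbf x=x_1,\dots,x_l$ may be used like constants.

**Definition 1 (Check Program).** A *check program* $\Pi(\mathbf x)$ is an ordinary program with parameters, over the input predicates and further *local* predicates. A *certificate* for $I$ and $\mathbf c$ is an assignment $L$ over the local predicates with $I\cup L\models\Pi(\mathbf c)$. The check program *defines* $g$ if

$$I\models g(\mathbf c)\quad\text{iff}\quad\text{there is no certificate for } I \text{ and } \mathbf c .$$

We then call $g$ *definable*, fix such a $\Pi$, and write $C_g$ for its set of constants.

Only classical models of $\Pi$ matter here. The definable sources are thus the complements of SNP queries (cf. Feder and Vardi 1998). They include Datalog queries, cautious consequences of positive disjunctive Datalog programs, instance queries to a fixed $\mathcal{ALC}$ ontology (Bienvenu et al. 2014), and unsatisfiability of constraint problems over a fixed finite template.

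**Definition 2 (Non-Ground Support Sets).** A *finite complete family of support sets* for $g$ is a finite set $\mathcal S$ of rule bodies over input predicates and equality such that $\{\leftarrow S\mid S\in\mathcal S\}$ is a check program that defines $g$.

In this case $I\models g(\mathbf c)$ iff some ground instance of some $S\in\mathcal S$ with $\mathbf x=\mathbf c$ is true under $I$. Non-ground support sets are due to Eiter et al. (2014). We say *finite family* for short.

**Example 1.** The following sources have a single support set.

- The set difference $\&\mathit{diff}[p,q](x)$ has $\{p(x),\mathit{not}\ q(x)\}$.
- The test $\&\mathit{inv}[\mathit{col},\mathit{edge}]()$ for an invalid coloring has $\{\mathit{col}(U,C),\mathit{col}(V,C),\mathit{edge}(U,V)\}$.
- The source $\&\mathit{hasSucc}[r](x)$ has $\{r(x,V)\}$. It queries the concept $c$ in the ontology $\exists r\sqsubseteq c$.

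The query $\&\mathit{reach}[c,r](x)$ for $c$ in the ontology $\exists r.c\sqsubseteq c$ is defined by

$$\{s(V)\leftarrow c(V);\ \ s(U)\leftarrow r(U,V),s(V);\ \ \leftarrow s(x)\}.$$

The usual encoding of 3-coloring, with the colors as local predicates, defines the test $\&\mathit{non3col}[\mathit{edge}]()$.

## 3 Sensitivity of External Sources

### 3.1 Observations

Strong equivalence of ordinary programs is decidable because counterexamples can be shrunk by deleting constants. Definable sources tolerate deletion in one direction.

**Lemma 2.** *Let $g$ be definable.*

1. *If $z\notin C_g\cup\mathbf c$ and $I-z\models g(\mathbf c)$, then $I\models g(\mathbf c)$.*
2. *The oracle is invariant under permutations of $\mathcal C$ that fix $C_g$ pointwise.*
3. *If $I$ and $\mathbf c$ have a certificate, then they have one over $\mathit{con}(I)\cup C_g\cup\mathbf c$. In particular, the oracle is decidable.*

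A true external atom, in contrast, can become false. Small support sets do not prevent this from blocking every deletion.

**Example 2.** Consider

$$P=\{d(a)\leftarrow;\ \ d(V)\leftarrow r(U,V);\ \ \leftarrow d(U),\mathit{not}\ \&\mathit{hasSucc}[r](U)\}.$$

Every $r$-cycle through $a$ whose vertices are all in $d$ is a model of $P$. Deleting any nonempty set of its constants destroys the model. Each output depends on just one other constant, but different outputs depend on different ones.

### 3.2 Critical Constants

The example suggests counting indispensable constants in two ways: for one output, and for all outputs together.

**Definition 3 (Width and Sensitivity).** Let $g$ be definable. A constant $z\notin C_g\cup\mathbf c$ is *critical for $\mathbf c$ in $I$* if $I\models g(\mathbf c)$ and $I-z\not\models g(\mathbf c)$.

- The *width* of $g$ is the supremum, over all $I$ and $\mathbf c$, of the number of constants critical for $\mathbf c$ in $I$.
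- The *sensitivity* of $g$ is the supremum, over all $I$, of the number of constants critical for at least one $\mathbf c$ in $I$.

The width is at most the sensitivity, and the two agree if $l=0$. Whether they are finite does not depend on the choice of $\Pi$.

**Proposition 1.** *A definable source has a finite complete family of support sets iff its width is finite.*

**Example 3.** The sensitivity of $\&\mathit{diff}$ is $0$ and that of $\&\mathit{inv}$ is $3$. The source $\&\mathit{hasSucc}$ has width $1$, and its sensitivity is infinite by Example 2. Long paths show that $\&\mathit{reach}$ has infinite width. The same holds for $\&\mathit{non3col}$, since every vertex of a wheel with an odd rim is critical.

## 4 Equivalence and Inconsistency of Non-Ground Programs

Let $\Gamma$ be a set of sources and $\Delta\subseteq\Gamma$. A *$(\Gamma,\Delta)$-program* uses only sources from $\Gamma$, and under $\mathit{not}$ only sources from $\Delta$. Our main result is the following.

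**Theorem 1.** *Fix a finite set $\Gamma$ of definable sources and $\Delta\subseteq\Gamma$.*

1. *Strong equivalence of $(\Gamma,\Delta)$-programs is coNEXPTIME-complete if every source in $\Gamma$ has a finite complete family of support sets and every source in $\Delta$ has finite sensitivity. Otherwise it is $\Pi^0_1$-complete.*
2. *Persistent inconsistency of $(\Gamma,\Delta)$-programs is coNEXPTIME-complete if every source in $\Delta$ has finite sensitivity. Otherwise it is $\Pi^0_1$-complete.*

In particular, definable sources that are harmless separately are harmless together. For our examples, strong equivalence is complete for the following classes.

| Source | Positive occurrences only | Arbitrary occurrences |
|---|---|---|
| $\&\mathit{diff}$, $\&\mathit{inv}$ | coNEXPTIME | coNEXPTIME |
| $\&\mathit{hasSucc}$ | coNEXPTIME | $\Pi^0_1$ |
| $\&\mathit{reach}$, $\&\mathit{non3col}$ | $\Pi^0_1$ | $\Pi^0_1$ |

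### 4.1 Small Counterexamples

The upper bounds rest on the following result.

**Proposition 2.** *Let $\Gamma$ be a finite set of definable sources, and let those in $\Delta\subseteq\Gamma$ have finite sensitivity. There is a constant $\kappa$ with the following property. Suppose that $P$ and $Q$ are $(\Gamma,\Delta)$-programs, that the sources in $Q$ have finite width, and that some SE-model of $P$ is not an SE-model of $Q$. Then there is such an SE-model with at most $\kappa(\|P\|+\|Q\|)$ constants.*

The proof deletes constants one at a time. All instances of $P$ must stay satisfied, which involves all outputs of the negated calls and hence their sensitivity. Only one instance of $Q$ must stay violated, which involves few outputs and hence only the width. New constants may become critical after a deletion, but their number stays bounded.

### 4.2 Encoding a Successor Relation

For the lower bounds we must exploit a source about which we know only that it has many critical constants. We first bring these into a regular form.

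**Lemma 3.** *Let $g$ be definable with infinite sensitivity, and let $k=\max(l,1)$. There are a finite set $K\supseteq C_g$ and an $l$-tuple $\mathbf t(\mathbf U)$ of constants from $K$ and variables from $\mathbf U=U_1,\dots,U_k$ such that the following holds. Whenever $k$-tuples $\mathbf a_1,\dots,\mathbf a_n$ and constants $z_1,\dots,z_n$ consist of $n(k+1)$ distinct constants outside $K$, there is an input $I$ with*

$$I\models g(\mathbf t(\mathbf a_i))\quad\text{and}\quad I-z_i\not\models g(\mathbf t(\mathbf a_i))\qquad(1\le i\le n).$$

*If $g$ has infinite width, this also holds with $k=1$ and a ground tuple $\mathbf t$.*

We have no control over the size or shape of $I$, and the encoding does not attempt to describe it.

**Definition 4 (Path Program).** Let $\Pi$ define $g$, and take $k$, $K$ and $\mathbf t$ from Lemma 3. Let $\mathbf 0$ be a $k$-tuple of distinct constants outside $K$. For $\sigma\in\{0,1\}$, $1\le j\le k$ and $r\in\Pi$, obtain $r_{\sigma j}$ from $r$ by replacing

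- the parameters $\mathbf x$ with $\mathbf t(\mathbf U)$,
- each input atom $p(\mathbf v)$ with $p_{\sigma j}(\mathbf v)$, and
- each local atom $s(\mathbf v)$ with $s_{\sigma j}(\mathbf U,\mathbf v)$.

Let $V_1,\dots,V_m$ be the variables of $r$, which we assume distinct from $\mathbf U$. The program $\mathit{Path}_g$ consists of the following rules for all $\sigma$, $j$ and $r$:

$$\leftarrow \mathit{open}_\sigma(\mathbf U),\ \mathit{not}\ \&g[\mathbf p_{\sigma j}](\mathbf t(\mathbf U))\tag{1}$$

$$H(r_{\sigma j})\vee e_j(\mathbf U,V_1)\vee\dots\vee e_j(\mathbf U,V_m)\leftarrow \mathit{open}_\sigma(\mathbf U),\ B(r_{\sigma j})\tag{2}$$

$$\mathit{next}(\mathbf U,W_1,\dots,W_k)\leftarrow e_1(\mathbf U,W_1),\dots,e_k(\mathbf U,W_k)\tag{3}$$

$$\begin{gathered}\mathit{node}(\mathbf 0)\leftarrow;\qquad \mathit{node}(\mathbf W)\leftarrow\mathit{next}(\mathbf U,\mathbf W);\\ \mathit{open}_0(\mathbf U)\vee\mathit{open}_1(\mathbf U)\vee\mathit{last}(\mathbf U)\leftarrow\mathit{node}(\mathbf U)\end{gathered}\tag{4}$$

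$$\begin{gathered}\mathit{less}(\mathbf U,\mathbf W)\leftarrow\mathit{next}(\mathbf U,\mathbf W);\qquad \leftarrow\mathit{less}(\mathbf U,\mathbf U);\\ \mathit{less}(\mathbf U,\mathbf W)\leftarrow\mathit{less}(\mathbf U,\mathbf U'),\mathit{next}(\mathbf U',\mathbf W)\end{gathered}\tag{5}$$

The main point is the conflict between (1) and (2). Rule (1) demands that the source be true for every open node. Rule (2) makes the same node carry a certificate that the source is false, but lets this certificate fail at constants that the node marks as *exceptions* by $e_j$. Both demands can be met only if an exception exists. Rule (3) assembles the exceptions into the next node, and rules (4) and (5) continue the process without cycles.

In the intended models, the only exception is a critical constant $z$, and the certificate is one for $I-z$. The two phases $\sigma$ keep the nodes of each call disjoint from its exceptions.

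**Lemma 4.**

1. *Every model of $\mathit{Path}_g$ contains atoms $\mathit{next}(\mathbf b_0,\mathbf b_1),\dots,\mathit{next}(\mathbf b_{n-1},\mathbf b_n),\mathit{last}(\mathbf b_n)$ for some $n\ge0$ and distinct tuples $\mathbf b_i$ with $\mathbf b_0=\mathbf 0$.*
2. *For every $n\ge2$ there is a model whose atoms over $\mathit{next}$ and $\mathit{last}$ are exactly those of such a path, and in which $\mathit{open}_0$ and $\mathit{open}_1$ are nonempty.*

Running a counter machine along the path gives the lower bounds.

**Proposition 3.** *Let $g$ be definable.*

1. *If $g$ has infinite sensitivity, then persistent inconsistency is $\Pi^0_1$-hard for programs whose only external atoms are $2\max(l,1)$ negated calls of $g$ in constraints.*
2. *If $g$ has infinite width, then strong equivalence of $P$ and $P\cup\{\leftarrow \alpha,\alpha'\}$ is $\Pi^0_1$-hard, where $P$ is ordinary and $\alpha,\alpha'$ are ground external atoms over $g$.*

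External atoms occur only in constraints here, so the undecidability does not stem from recursion through sources.

## 5 Recognizing Finite Sensitivity

Suppose that a source comes with a finite family. By Theorem 1, it remains to find out whether its sensitivity is finite.

**Plain Families.** Call a family *plain* if it uses neither negation nor equality. A support set $S'$ *subsumes* $S$ if some substitution of its variables maps $S'$ into $S$, with parameters and constants left unchanged. A plain family is *reduced* if no member subsumes another member or a proper subset of itself. Removing redundant members and atoms yields a reduced family for the same source.

**Proposition 4.** *A source given by a finite, reduced, plain family has finite sensitivity iff no atom in the family contains both a parameter and a variable.*

**General Families.** In the finite case of Proposition 4, boundedly many constants supply values of the variables for all outputs at once. One might expect this to be the meaning of finite sensitivity in general, but it is not.

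**Example 4.** Let $\&\mathit{beaten}[v,r](x)$ have the support sets

$$\{v(x),v(V),V\ne x,r(V,x)\}\quad\text{and}\quad\{v(V),v(W),V\neq W,\mathit{not}\ r(V,W),\mathit{not}\ r(W,V)\}.$$

If the second has a true instance, only its two constants can be critical. Otherwise any two vertices are joined by an arc, and a critical constant is the only in-neighbor of some vertex. Among $d$ vertices of in-degree one there are at least $\binom d2$ and at most $d$ arcs, so $d\le3$. The sensitivity is thus at most $3$.

However, for every $d$ there is a tournament in which any $d$ vertices are all beaten by a common vertex (Erdős 1963). There every vertex is an output, but no $d$ vertices supply in-neighbors for all outputs.

The criterion is nevertheless effective.

**Proposition 5.** *Given a finite family of support sets, deciding whether the source it defines has finite sensitivity is coNEXPTIME-complete.*

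The proof uses Ramsey's theorem to show that infinite sensitivity is witnessed by repeating one pattern along a linear order.

## 6 The Parity Source

Redl (2018) uses $\&\mathit{even}[p]()$, which tests whether the number of true atoms over $p$ is even, as an extreme case for support sets. It has no finite family, since for unary $p$ the deletion of any element of $p$ changes its value. By Lemma 2(1) it is not definable at all. Yet it does no harm.

**Proposition 6.** *In the decidable case of Theorem 1(1), strong equivalence remains coNEXPTIME-complete if the programs may also use $\&\mathit{even}$, in both polarities and on predicates of any arity.*

The idea is to delete several constants at once. The parity of the number of lost atoms is a polynomial of low degree over $\mathrm{GF}(2)$, and Chevalley's theorem provides a deletion that preserves all parities. Hence the definability assumption in Theorem 1 cannot simply be dropped.

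## 7 Discussion and Conclusion

**Restricted Extensions.** We have not restricted the added program $R$, because uniform equivalence is already undecidable for ordinary non-ground programs (Eiter et al. 2005).

Restricted extensions also need care at the ground level. Section 5.2 of Redl (2018) states that external atoms in $R$ do not affect $\langle\mathcal H,\mathcal B\rangle$-equivalence. This holds for strong equivalence, as the proof of Lemma 1 shows, but it can fail if $\mathcal B\not\subseteq\mathcal H$. The programs $P=\{b\leftarrow a\}$ and $Q=P\cup\{a\leftarrow b\}$ agree under all ordinary extensions with $\mathcal H=\{a\}$ and $\mathcal B=\{a,b\}$. Now take $R=\{a\leftarrow\&\mathit{aOrNotB}[a,b]()\}$, where the source tests $a\vee\neg b$. Then $\{a,b\}$ is an answer set of $Q\cup R$, but not of $P\cup R$, whose reduct has the model $\{b\}$. We do not use that statement.

**Related Work.** The closest results are those of Redl (2018) for ground HEX-programs, and of Lin (2002) and Eiter et al. (2005), which give the case $\Gamma=\emptyset$ of Theorem 1(1). Strong equivalence has also been characterized for programs with algebraic constraints (Eiter and Kiesel 2020) and with theory atoms (Cabalar et al. 2025).

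In logical terms, Theorem 1(2) determines which fixed co-SNP queries can be added to the Bernays–Schönfinkel class without losing decidability of finite satisfiability. Individual negative cases are familiar. The source $\&\mathit{hasSucc}$ provides the classical $\forall\exists$ alternation, and Immerman et al. (2004) proved undecidability for several extensions by transitive closure. Equivalence of Datalog queries is undecidable as well (Shmueli 1993), but there the reduction chooses the queries. Proposition 3 applies to every fixed definable source that violates the criterion. To our knowledge, this and the resulting classification are new.

Proposition 1 is the standard argument that finitely many minimal models yield an existential definition. The term sensitivity is borrowed from Boolean functions (cf. Nisan 1991). Lemma 3 uses the sunflower method of Erdős and Rado (1960), and Proposition 5 follows Ramsey's (1930) treatment of universal sentences.

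**Conclusion and Outlook.** Support sets were introduced to speed up evaluation. For definable sources they also determine whether strong equivalence of non-ground programs can be decided: a finite family is necessary, it is sufficient for positive occurrences, and it allows one to decide whether negated occurrences are harmless.

Our results leave open the classification of sources defined by arbitrary first-order formulas, such as relational database queries, for which Lemma 2(1) can fail. They also do not cover value invention.

## Appendix A. Proofs

**Proof of Lemma 1.** The SE-models of a union are the common SE-models of its parts. Moreover, $Y$ is an answer set iff $(Y,Y)$ is the only SE-model with second component $Y$. Equal SE-models therefore imply strong equivalence.

Conversely, let $(X,Y)$ be an SE-model of $P$ but not of $Q$. If $Y\not\models Q$, let $R$ consist of the facts $Y$. Then $Y$ is an answer set of $P\cup R$ but not of $Q\cup R$. Otherwise $X\subsetneq Y$ and $X\not\models fQ^Y$. Let $R$ consist of the facts $X$ and all rules $a\leftarrow b$ with $a,b\in Y\setminus X$. The only subsets of $Y$ that satisfy $fR^Y=R$ are $X$ and $Y$. Hence $Y$ is an answer set of $Q\cup R$ but not of $P\cup R$.

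Finally, every answer set of $P\cup R$ is a model of $P$, and every model $Y$ of $P$ becomes an answer set when the facts $Y$ are added. ∎

**Proof of Lemma 2.** Let $I\cup L\models\Pi(\mathbf c)$ and $z\notin C_g\cup\mathbf c$. By safety, an instance of $\Pi(\mathbf c)$ that contains $z$ has a false body under $(I\cup L)-z$. All other instances keep their truth value. So $L-z$ is a certificate for $I-z$ and $\mathbf c$, which gives (1). Applying this to the constants of $L$ outside $\mathit{con}(I)\cup C_g\cup\mathbf c$ gives (3). For (2), apply the permutation to the certificates. ∎

**Proof of Proposition 1.** ($\Rightarrow$) If $I\models g(\mathbf c)$, fix a true instance of a support set with $\mathbf x=\mathbf c$. It stays true when a constant outside it is deleted. It therefore contains all constants critical for $\mathbf c$, and its size is bounded.

($\Leftarrow$) Let $w$ be the width and let $I\models g(\mathbf c)$. Delete constants outside $C_g\cup\mathbf c$ one at a time, as long as the current input contains one that is not critical for $\mathbf c$. The result $J$ satisfies $g(\mathbf c)$ and has at most $w$ constants outside $C_g\cup\mathbf c$. It consists of all atoms of $I$ over $D=\mathit{con}(J)\cup C_g\cup\mathbf c$.

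Name the elements of $C_g$ by themselves, each $c_i$ by $x_i$, and the other elements of $D$ by variables. Let $S$ list every input atom and every equality over these names, positively if it holds in $J$ and negated otherwise. Then $\leftarrow S$ is safe, and an instance of $S$ with $\mathbf x=\mathbf c$ is true under $I$. Up to renaming of variables, only finitely many such $S$ arise.

Suppose that an instance of $S$ with $\mathbf x=\mathbf c'$ is true under some $I'$. The atoms of $I'$ over the constants of this instance form the image of $J$ under a permutation that fixes $C_g$ and maps $\mathbf c$ to $\mathbf c'$. Lemma 2(2), followed by repeated use of Lemma 2(1), gives $I'\models g(\mathbf c')$. ∎

**Proof of Proposition 2.** Choose an SE-model $(X,Y)$ of $P$ that is not one of $Q$, with $|\mathit{con}(Y)|$ minimal. There is a ground instance $r\in fQ^Y$ that is violated by $X$ or by $Y$. Call a set $Z$ of constants *removable* if it contains no constant of $P$ or $r$ and the following hold for both $A\in\{X,Y\}$.

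- (R1) Every literal of $r$ has the same value under $A-Z$ as under $A$.
- (R2) If a body literal of an instance of $P$ contains no constant of $Z$ and is true under $A-Z$, then it is true under $A$.

We claim that no nonempty $Z\subseteq\mathit{con}(Y)$ is removable. Suppose one is. By (R1), $(X-Z,Y-Z)$ is not an SE-model of $Q$. Let $r'\in fP^{Y-Z}$. By safety, $r'$ contains no constant of $Z$, so (R2) gives $r'\in fP^Y$. If $A-Z\models B(r')$ for some $A\in\{X,Y\}$, then $A\models B(r')$ by (R2). Hence $A$ contains an atom of $H(r')$, and so does $A-Z$. Thus $(X-Z,Y-Z)$ is an SE-model of $P$, contrary to minimality.

For any pair of assignments, call a constant *protected* if

- it occurs in $P$, in $r$, or in some $C_g$ with $g\in\Gamma$, or
- it is critical for some tuple in the input, under either assignment, of a negated call of $P$, or
- it is critical for $\mathbf c$ in the input, under either assignment, of an external atom $\&g[\mathbf q](\mathbf c)$ of $r$.

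By the assumptions on sensitivity and width, at most $\kappa(\|P\|+\|Q\|)$ constants are protected, where $\kappa$ depends only on $\Gamma$ and $\Delta$.

If $z$ is unprotected for $(X,Y)$, then $\{z\}$ is removable. Indeed, ordinary atoms and equalities without $z$ keep their values. By Lemma 2(1), an external atom without $z$ cannot change from false to true. It changes from true to false only if $z$ is critical for it, which is excluded for the atoms of $r$ and for the negated calls of $P$. Hence every constant of $Y$ is protected. ∎

The next lemma is used for both Lemma 3 and Proposition 5.

**Lemma 5.** *For all $m,n$ and every finite $C\subseteq\mathcal C$, each sufficiently long sequence of $m$-tuples of constants has a subsequence $\mathbf u\theta_1,\dots,\mathbf u\theta_n$ of the following form. The tuple $\mathbf u$ consists of variables and of constants from a set $K\supseteq C$ with $|K\setminus C|\le m$. The substitutions $\theta_i$ are injective, and their ranges are pairwise disjoint and avoid $K$.*

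*Proof.* Among $d^2$ entries, $d$ are equal or $d$ are distinct. Treating the positions in turn, we pass to a long subsequence in which each position is either constant or has pairwise distinct entries. By the pigeonhole principle, we may assume that the same positions are equal within each tuple.

Let $K$ consist of $C$ and the entries at constant positions. Discard the at most $m|K|$ tuples that have an element of $K$ at another position. Each remaining tuple shares entries outside $K$ with at most $m^2$ others, so a greedy choice completes the proof. ∎

**Proof of Lemma 3.** There are inputs with arbitrarily many distinct constants $z_i$, each critical for some $\mathbf c_i$. Apply Lemma 5 to the tuples $(\mathbf c_i,z_i)$, with $C=C_g$ and $n\ge2$. The last entry of $\mathbf u$ is a variable because the $z_i$ are distinct. It occurs nowhere else in $\mathbf u$ because $z_i\notin\mathbf c_i$. Let $\mathbf t$ consist of the first $l$ entries.

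By Lemma 2(2), we may assume that $K\setminus C_g$ lies in a fixed set of $l+1$ constants. We may also name the variables of $\mathbf t$ among $U_1,\dots,U_k$. Only finitely many pairs $(K,\mathbf t)$ then arise. One of them serves arbitrarily large $n$, and thus all $n$. A permutation fixing $K$ moves the values of the variables to the prescribed constants. Entries of $\mathbf a_i$ whose variable does not occur in $\mathbf t$ play no role.

If the width is infinite, we start with all $\mathbf c_i$ equal, so that $\mathbf t$ is ground. ∎

**Proof of Lemma 4.** (1) Let $Y$ be a model with $\mathit{open}_\sigma(\mathbf a)\in Y$. Suppose that for some $j$ it contains no atom $e_j(\mathbf a,z)$. By (2), the set $\{s(\mathbf d)\mid s_{\sigma j}(\mathbf a,\mathbf d)\in Y\}$ is then a certificate for the input of $\&g[\mathbf p_{\sigma j}]$ and the tuple $\mathbf t(\mathbf a)$. This violates (1). Hence $\mathbf a$ has a $\mathit{next}$-successor by (3).

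By (4), a path starting at $\mathbf 0$ can therefore be continued until it meets $\mathit{last}$. It has no repetition by (5), and $Y$ is finite, so it does meet $\mathit{last}$.

(2) Choose tuples $\mathbf b_0=\mathbf 0,\mathbf b_1,\dots,\mathbf b_n$ whose entries $b_{i,j}$ are all distinct and outside $K$. Interpret $\mathit{node}$, $\mathit{next}$, $\mathit{less}$ and $\mathit{last}$ according to this path. For $i<n$, add $\mathit{open}_{i\bmod2}(\mathbf b_i)$ and the atoms $e_j(\mathbf b_i,b_{i+1,j})$ for all $j$. This satisfies (3)–(5).

Fix $\sigma$ and $j$, and let $i<n$ range over the indices with $i\equiv\sigma\pmod2$. The tuples $\mathbf b_i$ and the constants $z_i=b_{i+1,j}$ meet the hypothesis of Lemma 3. Interpret $\mathbf p_{\sigma j}$ by the resulting input $I$, which satisfies (1). For each $i$, take a certificate $L_i$ for $I-z_i$ and $\mathbf t(\mathbf b_i)$, and add $s_{\sigma j}(\mathbf b_i,\mathbf d)$ for all $s(\mathbf d)\in L_i$.

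An instance of (2) can have a true body only if $\mathbf U=\mathbf b_i$ for such an $i$. If one of $V_1,\dots,V_m$ has the value $z_i$, its head is true. Otherwise the corresponding instance of $\Pi(\mathbf t(\mathbf b_i))$ does not contain $z_i$. It then has the same value under $I\cup L_i$ as under $(I-z_i)\cup L_i$, where it is satisfied. So (2) holds as well. ∎

**Proof of Proposition 3.** Halting of deterministic two-counter machines started with empty counters is $\Sigma^0_1$-complete (Minsky 1967). Given such a machine $M$, we use a predicate $q(\mathbf T,\mathbf A,\mathbf B)$ for each state $q$. Its arguments represent the time and the two counters.

Let $P_M$ extend $\mathit{Path}_g$ by the fact $q_0(\mathbf 0,\mathbf 0,\mathbf 0)$ for the initial state and by the following rules. If $q$ increments the first counter and moves to $q'$, add

$$q'(\mathbf T',\mathbf A',\mathbf B)\leftarrow q(\mathbf T,\mathbf A,\mathbf B),\mathit{next}(\mathbf T,\mathbf T'),\mathit{next}(\mathbf A,\mathbf A').$$

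If $q$ moves to $q'$ when the first counter is zero, and otherwise decrements it and moves to $q''$, add

$$q'(\mathbf T',\mathbf 0,\mathbf B)\leftarrow q(\mathbf T,\mathbf 0,\mathbf B),\mathit{next}(\mathbf T,\mathbf T'),$$

$$q''(\mathbf T',\mathbf A',\mathbf B)\leftarrow q(\mathbf T,\mathbf A,\mathbf B),\mathit{next}(\mathbf T,\mathbf T'),\mathit{next}(\mathbf A',\mathbf A).$$

Treat the second counter symmetrically. The halting state has no instruction. Finally, add $\leftarrow q(\mathbf T,\mathbf A,\mathbf B),\mathit{last}(\mathbf T)$ for every state $q$.

If $M$ halts after $h$ steps, take the model of Lemma 4(2) with $n=h+2$. Add $q(\mathbf b_i,\mathbf b_u,\mathbf b_v)$ whenever $(q,u,v)$ is the configuration at time $i\le h$. Since $u,v\le i<n$, this gives a model of $P_M$.

If $M$ does not halt, suppose that $P_M$ has a model, and take its path from Lemma 4(1). By induction on $i\le n$, the model contains $q(\mathbf b_i,\mathbf b_u,\mathbf b_v)$ for the configuration $(q,u,v)$ at time $i$. For $i=n$ this violates a constraint. So $P_M$ has a model iff $M$ halts, and (1) follows from Lemma 1.

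For (2), take $k=1$ and a ground $\mathbf t$. The rules (1) then contain just two external atoms $\alpha$ and $\alpha'$, both ground. Let $P$ be $P_M$ without the rules (1), and let $Q=P\cup\{\leftarrow\alpha,\alpha'\}$.

If $M$ halts, the model above satisfies $\alpha$ and $\alpha'$, because $\mathit{open}_0$ and $\mathit{open}_1$ are nonempty. It is thus a model of $P$ but not of $Q$. If $M$ does not halt, no model of $P$ satisfies both atoms, since it would be a model of $P_M$. The additional constraint then has a false body in every model of $P$, so $P$ and $Q$ have the same SE-models. ∎

**Proof of Theorem 1.** Both problems are in $\Pi^0_1$ by Lemma 1 and Lemma 2(3). If the respective condition fails, they are $\Pi^0_1$-hard by Propositions 1 and 3 and Lemma 1.

Suppose that the condition holds. For strong equivalence, apply Proposition 2 in both directions, using Proposition 1. For persistent inconsistency, apply it with $Q=P_\bot$, which contains no source. In both cases a counterexample needs only linearly many constants, whose names are irrelevant outside the programs and the $C_g$.

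We can guess such a counterexample over the predicates of the programs and check all relevant ground instances in exponential time. Each external atom is evaluated by trying the certificates allowed by Lemma 2(3). There are only exponentially many of these, since $\Gamma$ is fixed.

For hardness, satisfiability of relational $\exists^*\forall^*$-sentences without equality is NEXPTIME-hard (Lewis 1980). Replace the existential variables by constants, using at least one. Convert the matrix to clauses by naming its subformulas with new predicates. Write the clauses as rules, guard each variable $V$ by a new atom $d(V)$, and add the facts $d(c)$ for the constants. By Herbrand's theorem, this ordinary program has a model iff the sentence is satisfiable. Lemma 1 now gives hardness of both problems. ∎

**Proof of Proposition 4.** ($\Leftarrow$) Split each support set into the atoms with parameters, which contain no variable, and the rest. Given $I$, fix for each support set one true instance of the rest, if there is one. Every output $\mathbf c$ then has a true support set instance over $C_g$, $\mathbf c$ and the constants of these fixed instances. Only the latter constants can be critical, and their number is bounded.

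($\Rightarrow$) Suppose that an atom $\alpha$ of a member $S$ contains a parameter $x_h$ and a variable $V$. Let $\theta_1,\dots,\theta_n$ map the parameters and the variables of $S$ injectively to pairwise disjoint sets of new constants. Put $I=\bigcup_iS\theta_i$. We show that $V\theta_i$ is critical for $\mathbf x\theta_i$, so that the sensitivity is infinite.

Otherwise there are a member $S'$ and a substitution $\tau$ with $\mathbf x\tau=\mathbf x\theta_i$ and $S'\tau\subseteq I-V\theta_i$. Let $\pi$ undo all the $\theta_j$. Then $\tau\pi$ fixes the parameters and maps $S'$ into $S$. Since the family is reduced, $S'=S$ and $S\tau\pi=S$. In particular, $\tau\pi$ permutes the variables of $S$.

Choose $\beta\in S$ with $\beta\tau\pi=\alpha$. Then $\beta$ contains $x_h$, so $\beta\tau$ contains $x_h\theta_i$ and lies in $S\theta_i$. Hence $\beta\tau=\alpha\theta_i$. This atom contains $V\theta_i$, a contradiction. ∎

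**Proof of Proposition 5.** Let $v$ bound the number of variables in a support set. A *template* consists of

- a set $K\supseteq C_g$ with $|K\setminus C_g|\le l+v+1$,
- a set $R$ of at most $l+v+1$ further symbols, with a distinguished $\zeta\in R$,
- an $l$-tuple $\mathbf t$ over $K\cup(R\setminus\{\zeta\})$, and
- an instance $S$, over $K\cup R$, of a support set with $\mathbf x=\mathbf t$.

A superscript $i$ denotes the replacement of each $\rho\in R$ by a new constant $\rho^i$ with *index* $i$. An *$n$-realization* is an input over $D=K\cup R^1\cup\dots\cup R^n$ such that for every $i\le n$:

- (a) $S^i$ is true, and
- (b) no instance over $D\setminus\{\zeta^i\}$ of a support set with $\mathbf x=\mathbf t^i$ is true.

In a realization, each $\zeta^i$ is critical for $\mathbf t^i$, by safety. Conversely, let the sensitivity be infinite. Take an input with many distinct constants $z_i$ critical for tuples $\mathbf c_i$. We may assume that all $\mathbf c_i$ have true instances of the same support set, with variable values $\mathbf d_i$. Apply Lemma 5 to the tuples $(\mathbf c_i,\mathbf d_i,z_i)$, and restrict the input to $K$ and the selected tuples. Up to renaming, this is a realization of a template. There are finitely many templates up to renaming, and realizations can be restricted to subsets of their indices. So the sensitivity is infinite iff some template has $n$-realizations for all $n$.

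Put $m=v+1$. Call a realization *homogeneous* if the value of an atom with at most $m$ distinct indices is unchanged by order-preserving replacement of its indices. Color each set of at most $m$ indices by the values of the atoms that use exactly these indices. By Ramsey's theorem, every sufficiently large realization contains a homogeneous $m$-realization.

Conversely, a homogeneous $m$-realization yields an $n$-realization for every $n$. Give an atom with $d\le m$ distinct indices the value of its order-preserving copy on the indices $1,\dots,d$, and make all other atoms false. A violation of (a) or (b) involves at most $m$ indices, so it would be copied to the $m$-realization.

Infinite sensitivity can therefore be verified by guessing a template and a homogeneous $m$-realization. The latter has polynomially many constants, so guessing and checking take exponential time.

For hardness, let $P$ be an ordinary program and regard its predicates as input predicates. Take the support sets $B(r)\cup\{\mathit{not}\ a\mid a\in H(r)\}$ for $r\in P$, together with $\{e(x,V)\}$ for a new predicate $e$. If $P$ has no model, every input satisfies an instance of a parameter-free support set, and only the constants of this instance can be critical. If $Y$ is a model of $P$, choose distinct new constants $a_i$ and $z_i$. Then $z_i$ is critical for $a_i$ in $Y\cup\{e(a_i,z_i)\mid i\le n\}$. Thus the sensitivity is finite iff $P$ has no model, which is coNEXPTIME-hard by Theorem 1(2) and Lemma 1. ∎

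**Proof of Proposition 6.** Hardness follows from Theorem 1. For membership, choose a minimal $(X,Y)$ and an instance $r$ as in the proof of Proposition 2. The argument that no nonempty subset of $\mathit{con}(Y)$ is removable uses no property of the sources. Define protected constants as before, ignoring the calls of $\&\mathit{even}$.

Put $n=\|P\|+\|Q\|$, $d=2n+1$ and $N=|\mathit{con}(Y)|$, and suppose that $N>d+d2^d\kappa n$. Choose distinct $z_1,\dots,z_d\in\mathit{con}(Y)$ uniformly at random, and write $Z_J=\{z_j\mid j\in J\}$. For $i\notin J$, the constant $z_i$ is protected for $(X-Z_J,Y-Z_J)$ with probability at most $\kappa n/(N-d)$. By the union bound, some choice avoids all these events. Deleting constants one at a time then shows that every $Z_J$ avoids the constants of $P$ and $r$, and satisfies (R1) and (R2) for all literals other than those over $\&\mathit{even}$.

For each predicate $p$ passed to $\&\mathit{even}$ and each $A\in\{X,Y\}$, consider the polynomial

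$$f_{p,A}(\xi_1,\dots,\xi_d)=\sum_{p(\mathbf c)\in A}\Big(1+\prod_{i:\,z_i\in\mathbf c}(1+\xi_i)\Big)$$

over $\mathrm{GF}(2)$. At the characteristic vector of $J$, its value is the parity of the number of $p$-atoms lost in passing from $A$ to $A-Z_J$. Its degree is at most the arity of $p$, so the degrees sum to at most $2n<d$.

By Chevalley's (1935) theorem, polynomials over a finite field that vanish at the origin, and whose degrees sum to less than the number of variables, have another common zero. This zero gives a nonempty $Z_J$ that preserves all values of $\&\mathit{even}$. It is therefore removable, a contradiction.

A counterexample thus needs at most exponentially many constants. The number of atoms and of ground instances over these constants is still singly exponential in $n$. The sources can be evaluated by counting and by matching their fixed support sets, so non-equivalence is in NEXPTIME. ∎
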